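# Limits of Implicit Gossiping in Federated Learning: Worst-Case Mixing Amidst Temporally Correlated Links

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Postponed Broadcast (FedPBC), a parameter server replaces the models of the currently connected clients by their average. The existing analysis of this *implicit gossiping* covers links that are active with probability at least $c$ and independent across rounds. We study its worst-case mixing time $\tau$ for $m$ clients when the rounds are not independent.

If the clients' links are mutually independent and each forgets its past after $h$ rounds, then $\tau=\Theta(\frac hc\min\{h,\frac1c\})$, provided $c\le1/8$ and $cm\ge9\log(8h/c)$. The cost of memory is thus quadratic up to $h=1/c$. If every two clients are online together at least once in any $b$ rounds, then $\tau=\Theta(b^{3/2})$ for $m\ge b$, although peer-to-peer gossip can need order $b^2$. Finally, for small $c$ and large $m$, *adding* links to an i.i.d. Bernoulli$(c)$ pattern can raise the mixing time from $\Theta(1/c)$ to $\Omega(c^{-3/2})$, but never beyond $O((c^{-1}\log m)^{3/2})$. These bounds determine the rate of FedPBC on smooth objectives with exact gradients and bounded heterogeneity. For large $T$ (and large $b$ in the second model), its worst-case time-averaged squared gradient norm under the best constant learning rate and number of local steps has order $(\tau/T)^{2/3}$, up to a factor $\log m$ in the third model.

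## 1 Introduction

Clients in a federated learning system often lose their connection to the parameter server, at rates that differ across clients and change over time. Xiang et al. [1] showed that such failures bias Federated Average, and proposed FedPBC as a remedy. Every client keeps training its own model, and in each round the server averages the models of the clients it can reach. Averaging preserves the mean of all local models, so the links affect convergence only through the speed at which these models agree.

When link $i$ is active in round $t$ with probability $p_i^t\ge c$, the analysis in [1] bounds the time to agreement by $O(c^{-4})$ for large populations. The probabilities may vary arbitrarily, but the argument needs independence across rounds. The experiments in [1] also use Markovian and cyclic patterns, which lack this independence. In later work the same authors conjecture that independence is only a technical convenience [2, 3].

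We ask how far the guarantee can be improved and extended. Two guesses are natural: links with a memory of $h$ rounds should cost a factor $h$, and extra links should not slow agreement much. Both are wrong by polynomial factors. The correct exponents depend on a feature of implicit gossiping that general gossip lacks: a single server averages only *one* set of clients per round.

**Contributions.** We prove three results. The population sizes they need are listed in Assumption 1.

- We construct a *relay pattern* in which clients meet often but agree slowly (Section 4). In its random version, the links are independent two-state Markov chains with periodic transition probabilities.
- We prove a dimension-free inequality that limits how far single-set averaging can move values while removing a given amount of variance (Lemma 2). Together with the relay pattern, it gives the following worst-case mixing times (Theorem 1).

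| Links | Worst-case mixing time |
|---|---|
| Independent across clients and rounds, $p_i^t\ge c$ | $\Theta(1/c)$ |
| Independent across clients, memory $h$, $p_i^t\ge c$ | $\Theta(\frac hc\min\{h,\frac1c\})$ |
| Every pair meets in any $b$ rounds | $\Theta(b^{3/2})$ |
| Bernoulli$(c)$ plus arbitrary extra links | $\Omega(c^{-3/2})$ and $O((c^{-1}\log m)^{3/2})$ |

- We turn these into upper and lower bounds on the optimization error of FedPBC with exact gradients over long horizons (Theorem 2). The lower bounds hold for every constant learning rate and every number of local steps.

## 2 Related Work

### 2.1 Correlated Client Unavailability

**Implicit gossiping.** The spectral gap bound in [1] is $c^4[1-(1-c)^m]^2/8$. FedAWE [2] uses the same mixing matrix and the same bound, and attains linear speedup. FedSWE [3] adds a moving average at the server and lets $p_i^t$ vanish occasionally. Both assume independence across clients and rounds. Our mixing results concern the matrix shared by [1] and [2], and our optimization results concern FedPBC.

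**Other methods.** Wang and Ji [4] allow correlated participation, but need it to be balanced across clients for exact convergence. Bounds for SGD with Markovian sampling [5] and for purpose-built consensus methods on Markovian networks [6] pay one factor of the chain's mixing time, up to logarithms. We show that plain implicit gossiping can pay for its memory twice.

### 2.2 Averaging over Time-Varying Networks

Nedić et al. [7] give a tight bound of order $m^2b/a$ for averaging on networks that are connected over windows of length $b$, where $a$ is the smallest positive weight. Liu et al. [8] study periodic and finite-time averaging over cliques. Our $b^{3/2}$ upper bound assumes that all pairs meet, and does not depend on $m$.

Peres and Winkler [9] proved that extra updates cannot delay mixing in monotone spin systems started from an extreme state. Holroyd [10] gave small counterexamples in other settings, including lazy transpositions. We determine the exponent of the worst delay for implicit gossiping with Bernoulli links.

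**Borrowed ideas.** The relay pattern imitates a regenerative heat exchanger; see [11] for nearly reversible exchange by repeated thermal contact. Its analysis uses Ball's Markov type inequality for reversible chains [12]. The proof of Lemma 2 uses level sets of a concave cardinality penalty [13], monotonicity of maximizers [14], and the Crandall–Tartar argument [15]. The step from a mixing time to a $T^{-2/3}$ upper bound is standard [16]. Creating bias with a piecewise quadratic objective is an idea of Glasgow et al. [17].

## 3 Problem Formulation

A parameter server and $m\ge2$ clients minimize $F=\frac1m\sum_{i=1}^mF_i$ over $\mathbb R^d$. Let $\mathcal A^t\subseteq[m]$ be the set of clients with active links in round $t\ge0$. A *pattern* is a law for the sequence $(\mathcal A^t)$.

For $A\subseteq[m]$, let $W_A$ be the orthogonal projection on $\mathbb R^m$ that replaces the coordinates in $A$ by their mean and fixes the others. We set $W_\emptyset=I$ and
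$$\Phi_{r,t}=W_{\mathcal A^{t-1}}\cdots W_{\mathcal A^r},\qquad \Phi_{t,t}=I .$$

**FedPBC [1].** All clients start at the same point $x^0$. In round $t$, each client $i$ takes $s$ gradient steps on $F_i$ with learning rate $\eta$, starting from its model $x_i^t$. The clients in $\mathcal A^t$ then receive the average of their results, and the other clients keep their own. We write $\bar x^t=\frac1m\sum_ix_i^t$.

**Unreliable patterns.** We consider three classes, where $h,b\ge1$ are integers.

- $\mathsf{Mem}(c,h)$. The link processes of different clients are independent, and $\mathbb P(i\in\mathcal A^t)\ge c$. For every $t$, the family $(\mathcal A^r)_{r\le t}$ is independent of $(\mathcal A^r)_{r\ge t+h}$. The case $h=1$ is the setting analyzed in [1, 2].
- $\mathsf{Meet}(b)$. The pattern is deterministic. Every two clients are simultaneously active at least once in any $b$ consecutive rounds.
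- $\mathsf{Extra}(c)$. There is a coupling with $\mathcal A^t\supseteq\mathcal B^t$ for all $t$, where the events $\{i\in\mathcal B^t\}$ are independent and have probability $c$. The extra links may depend on the whole sequence $(\mathcal B^t)$.

**Definition 1 (Mixing time).** Let $J=\mathbf 1\mathbf 1^\top/m$ and $V(u)=\|(I-J)u\|^2$. The mixing time of a pattern is the least integer $\tau$ such that
$$\mathbb E\,V(\Phi_{t,t+\tau}u)\le V(u)/4\qquad\text{for all }t\ge0,\ u\in\mathbb R^m .$$
Its supremum over a class $\mathcal C$ is denoted by $\tau^\star(\mathcal C)$.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$. Logarithms are natural. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide absolute constants only, which we have not optimized.

## 4 A Case Study on the Slowdown of Implicit Gossiping

**The relay pattern.** Split the clients into groups $G_1,\dots,G_n$ of sizes $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$, where $2\le n\le m$. A pointer $k(t)$ repeats the sequence
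$$1,2,\dots,n,\ n,\dots,2,1$$
with period $2n$. Each group has a set $R_k\subseteq G_k$ of *relays*, initially drawn independently from a law $\nu_k$. Let $R^t$ be the union of these sets at the start of round $t$. The active set is
$$\mathcal A^t=G_{k(t)}\cup R^t .$$
At the end of the round, $R_{k(t)}$ is redrawn independently from $\nu_{k(t)}$.

In the *Bernoulli version*, each member of a group becomes a relay independently with probability $q$. A client is then online whenever its group is scheduled, and with probability $q$ it stays online until the next such round. The links are independent two-state Markov chains with time-varying transitions, a type of pattern also simulated in [1].

The intuition is as follows. Give group $k$ the value $k/n$. A relay may travel through the whole range of values, but it does so in steps of about $1/n$. A round therefore removes only about $qm/n^2$ from $V$, whose initial value has order $m$. The next definition and proposition make this precise.

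**Definition 2 (Persistence).** For an integer $\theta\ge1$, a pattern is *$\theta$-persistent* if there is $g\in[-1,1]^m$ with $\sum_ig_i=0$ and $\|g\|^2\ge m/32$ such that
$$\mathbb E\langle g,\Phi_{r,t}\,g\rangle\ge\tfrac34\|g\|^2\qquad\text{whenever }0\le t-r\le\theta .$$

**Proposition 1.** *Let $q_0=2^{-15}$ and $0<q\le\min\{q_0,1/(8n)\}$. Suppose that*
$$\mathbb E|R^0|\le qm,\qquad \mathbb P(|R^0|>2qm)\le q/n^2. \tag{1}$$
*Then the relay pattern is $\lfloor q_0n^2/q\rfloor$-persistent.*

Three choices of $(n,q)$ give our three lower bounds:

| Class | $n$ of order | $q$ of order | $n^2/q$ of order |
|---|---|---|---|
| $\mathsf{Mem}(c,h)$, $h\le1/c$ | $h$ | $c$ | $h^2/c$ |
| $\mathsf{Meet}(b)$ | $b^{1/2}$ | $b^{-1/2}$ | $b^{3/2}$ |
| $\mathsf{Extra}(c)$ | $c^{-1/2}$ | $c^{1/2}$ | $c^{-3/2}$ |

## 5 Convergence Analysis

### 5.1 Assumptions

**Assumption 1 (Population size).** The class $\mathcal C$ is one of the following, where $b_0$ is an absolute constant. The table also defines $\underline\tau$ and $\overline\tau$.

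| $\mathcal C$ | Condition | $\underline\tau$ | $\overline\tau$ |
|---|---|---|---|
| $\mathsf{Mem}(c,h)$ | $c\le\frac18$, $cm\ge9\log(8h/c)$ | $\frac hc\min\{h,\frac1c\}$ | $\frac hc\min\{h,\frac1c\}$ |
| $\mathsf{Meet}(b)$ | $m\ge b\ge b_0$ | $b^{3/2}$ | $b^{3/2}$ |
| $\mathsf{Extra}(c)$ | $c\le\frac18$, $cm\ge9\log(8/c)$ | $c^{-3/2}$ | $(c^{-1}\log m)^{3/2}$ |

**Assumption 2 (Objectives).** Gradients are exact. For given $L,\Delta,\zeta>0$, each $\nabla F_i$ is $L$-Lipschitz, $F(x^0)-\inf F\le\Delta$, and
$$\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2\qquad\text{for all }x .$$

Assumption 2 is the case $\sigma=\beta=0$ of the assumptions in [1]. Our lower bounds therefore also apply to the larger class of objectives considered there.

### 5.2 Convergence Results

Proposition 1 and Lemma 2 are proved in Section 6, and the other statements in Appendix A. We begin with a routine computation for a single round.

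**Lemma 1 (One round).** *Let $B$ contain each client independently with probability $c$, where $cm\ge2$. Then*
$$\mathbb E[I-W_B]=\gamma(I-J),\qquad \gamma=\frac{cm-1+(1-c)^m}{m-1}\in[c/2,\,c].$$
*If $A$ contains the clients independently with probabilities at least $c$, then $\mathbb EV(W_Au)\le(1-\gamma)V(u)$ for every $u$.*

For correlated links this is not enough, because earlier rounds can bring together the values of the clients that are about to meet. We need to know how much variance such a movement must remove.

Consider any sets $A^0,\dots,A^{N-1}$ and any trajectory $u^{t+1}=W_{A^t}u^t$ with $\sum_iu_i^0=0$. Write
$$V_0=\|u^0\|^2,\qquad D_t=\|u^t-u^{t+1}\|^2,\qquad D=\sum_{t<N}D_t,\qquad o_i=\max_{t\le N}|u_i^t-u_i^0| .$$
Each step is an orthogonal projection, so $D=V_0-V(u^N)$. The Cauchy–Schwarz inequality gives
$$\sum_io_i^2\le ND. \tag{2}$$
By (2), moving the clients a distance comparable to their spread costs $D\gtrsim V_0/N$. Our main lemma raises this cost to $V_0/\sqrt N$.

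**Lemma 2 (Speed limit).** *Let $\mathcal M=\{i:o_i>|u_i^0|/8\}$. There is an absolute constant $C_1$ such that*
$$\sum_{i\in\mathcal M}o_i^2\le C_1\,(NV_0D^2)^{1/3}. \tag{3}$$
*If $|A^t|\ge n_0>0$ for all $t$, then also*
$$\sum_{i\in\mathcal M}o_i^2\le C_1\,\frac m{n_0}\,D. \tag{4}$$

**Lemma 3 (Contraction).** *Under Assumption 1, there is an integer $\tau=O(\overline\tau)$ with the following property for every pattern in $\mathcal C$ and every $t$.*

1. *For $\mathsf{Mem}$ and $\mathsf{Meet}$: $\mathbb EV(\Phi_{t,t+\tau}u)\le\frac14\mathbb EV(u)$ whenever $u$ is a function of $\mathcal A^0,\dots,\mathcal A^{t-1}$.*
2. *For $\mathsf{Extra}$: there is a function $\rho_t\ge0$ of $\mathcal B^t,\dots,\mathcal B^{t+\tau-1}$ with $\mathbb E\rho_t^2\le\frac14$ such that $V(\Phi_{t,t+\tau}u)\le\rho_t^2V(u)$ for all $u$ simultaneously.*

**Lemma 4 (Slow patterns).** *Under Assumption 1, $\mathcal C$ contains a $\theta$-persistent pattern with $\theta=\Omega(\underline\tau)$. For $\mathsf{Mem}$ and $\mathsf{Extra}$, its links can be taken to be independent two-state Markov chains with periodic transition probabilities.*

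Lemmas 3 and 4 yield the two main theorems.

**Theorem 1.** *Under Assumption 1,*
$$\tau^\star(\mathsf{Mem}(c,h))=\Theta\Big(\frac hc\min\Big\{h,\frac1c\Big\}\Big),\qquad \tau^\star(\mathsf{Meet}(b))=\Theta(b^{3/2}),$$
$$c^{-3/2}\ \lesssim\ \tau^\star(\mathsf{Extra}(c))\ \lesssim\ (c^{-1}\log m)^{3/2}.$$
*For $\mathsf{Meet}(b)$, the condition $b\ge b_0$ can be dropped, and the upper bound holds for every $m$.*

**Theorem 2.** *Suppose Assumption 1 holds. Define the worst-case error of optimally tuned FedPBC by*
$$\mathcal R_T=\inf_{\eta>0,\ s\ge1}\ \sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x^t)\|^2,$$
*where the supremum is over patterns in $\mathcal C$ and instances satisfying Assumption 2. There is an absolute constant $C_2$ such that, if $T\ge C_2\overline\tau\max\{L\Delta/\zeta^2,\ \zeta/\sqrt{L\Delta}\}$, then*
$$\Big(\frac{L\Delta\zeta\,\underline\tau}{T}\Big)^{2/3}\ \lesssim\ \mathcal R_T\ \lesssim\ \Big(\frac{L\Delta\zeta\,\overline\tau}{T}\Big)^{2/3}.$$

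**Remark 1.** We comment on four aspects of these results.

(1) **On independent links.** With exact gradients and a tuned learning rate, the bound of [1] scales as $c^{-2}T^{-1/2}$. The case $h=1$ of Theorem 2 shows that it can be improved to $(cT)^{-2/3}$ and no further. The improvement itself needs only Lemma 1 and the standard analysis [16].

(2) **On the single server.** The exponent $3/2$ fails if several sets can be averaged in one round. Index $m\ge3$ clients modulo $m$, and in round $t$ average each client $i$ with client $t-i$. Every pair meets in any $b=m$ rounds. Let $v^t_i=\cos(2\pi(i-t/2)/m)$. Round $t$ maps $v^{t-1}$ to $\cos(\pi/m)v^t$, so mixing takes $\Omega(b^2)$ rounds.

(3) **On discarding communication.** A server that knows $h$ can average only in rounds divisible by $h$. Each set it uses is then independent of the earlier ones, and Lemma 1 gives mixing time $O(h/c)$ on $\mathsf{Mem}(c,h)$. Ignoring the other rounds improves the worst case by a factor of order at least $\min\{h,1/c\}$.

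(4) **On the meaning of $p_i^t\ge c$.** Suppose that, *conditionally on the past*, the links are independent and active with probability at least $c$. Then Lemma 1 still gives $O(1/c)$. Theorem 1 shows that neither a bound on the marginals nor stochastic domination can replace this conditional bound at the same cost.

## 6 Proofs of Selected Results

### Proof of Proposition 1

Let $\ell(i)$ be the index of the group containing $i$, let $\bar\ell$ be its mean over the clients, and set $g_i=(\ell(i)-\bar\ell)/n$. Then $g\in[-1,1]^m$ has sum zero. Each group has at least $m/(2n)$ members, so
$$\|g\|^2\ge\frac m{2n^2}\cdot\frac{n^2-1}{12}\ge\frac m{32}.$$

*(a) A token representation.* Place a token on a uniformly random client $I_0$. If $I_t\in\mathcal A^t$, let $I_{t+1}$ be uniform on $\mathcal A^t$. Otherwise let $I_{t+1}=I_t$. Given the relay process, the token is a Markov chain with transition matrices $W_{\mathcal A^t}$ and is uniform at all times. Hence
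$$\mathbb E\langle g,\Phi_{r,t}g\rangle=\|g\|^2-\frac m{2n^2}\,\mathbb E\big(\ell(I_t)-\ell(I_r)\big)^2. \tag{5}$$

Let $\chi_t=\mathbf 1\{I_t\in R^t\}$. Define the level of the token by $Y_t=k(t)$ if $\chi_t=1$, and $Y_t=\ell(I_t)$ otherwise. Every $R^t$ has the law of $R^0$, so (1) gives
$$\|Y_t-\ell(I_t)\|_{L^2}\le n\sqrt q. \tag{6}$$

If the token is inactive in round $t$, its level does not change. If it is active, then $Y_t=k(t)$. It then lands either in $R^{t+1}$, with level $k(t+1)$, or in $G_{k(t)}\setminus R^{t+1}$, with level $k(t)$. In all cases,
$$|Y_{t+1}-Y_t|\le\chi_{t+1}.$$

*(b) Bounding the motion in one period.* A period consists of two sweeps of $n$ rounds, each of which visits every group once. Fix a sweep and let $S=\sum_t\chi_{t+1}$, summed over its rounds. A token that lands in $G_{k(t)}\setminus R^{t+1}$ is inactive for the rest of the sweep. The rounds of the sweep with $\chi_{t+1}=1$ therefore form an interval.

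Condition on the relay process, and suppose $|R^{t+1}|\le2qm$ throughout the sweep. Then $\mathbb P(\chi_{t+1}=1)\le2q$. Given its past, an active token lands in $R^{t+1}$ with probability
$$|R^{t+1}|/|\mathcal A^t|\le4nq\le1/2 .$$
By the interval property, $\mathbb E[\chi_{t+1}\chi_{t+1+j}]\le2q\,2^{-j}$ whenever $t$ and $t+j$ lie in the sweep. The conditional second moment of $S$ is thus at most $6nq$.

The supposition fails with probability at most $q/n$, and always $S\le n$. Hence $\mathbb ES^2\le7nq$. For any times $r\le t$ in one period, including its endpoints, we obtain
$$\mathbb E(Y_t-Y_r)^2\le28nq. \tag{7}$$

*(c) Bounding the motion over many periods.* The pair $(I_t,R^t)$ is a Markov chain with initial law $\pi=\mathrm{Unif}[m]\otimes\nu_1\otimes\dots\otimes\nu_n$. When the pointer is at $k$, the active set $A$ depends only on $(R_j)_{j\ne k}$. The transition $P_k$ resamples $R_k$, and resamples the token if it lies in $A$.

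Thus $P_k$ is the conditional expectation under $\pi$ given $(R_j)_{j\ne k}$ and $I\cdot\mathbf 1\{I\notin A\}$. In particular, it preserves $\pi$ and is an orthogonal projection on $L^2(\pi)$. The transition over one period,
$$P=(P_1\cdots P_n)(P_1\cdots P_n)^*,$$
is therefore self-adjoint with spectrum in $[0,1]$.

At times divisible by $2n$, the level is a fixed function $Y$ of the state. Since $1-\lambda^j\le j(1-\lambda)$ on $[0,1]$, the squared change of level over $j$ full periods has expectation
$$2\langle Y,Y-P^jY\rangle_\pi\le2j\langle Y,Y-PY\rangle_\pi\le28jnq. \tag{8}$$

*(d) Combining the bounds.* Split $[r,t]$ into at most two partial periods and $j\le(t-r)/(2n)$ full periods. By (6)–(8),
$$\|\ell(I_t)-\ell(I_r)\|_{L^2}\le2n\sqrt q+2\sqrt{28nq}+\sqrt{14q(t-r)} .$$
For $q\le q_0$ and $t-r\le q_0n^2/q$, this is at most $17n\sqrt{q_0}\le n/8$. The term subtracted in (5) is then at most $m/128\le\|g\|^2/4$. ∎

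### Proof of Lemma 2

We count the clients whose values cross a given interval. To do so, we use a soft indicator of lying above the interval that does not react when a large, tightly clustered set is averaged.

**Proposition 2.** *Fix an interval $[y,y+w]$ with $w>0$, and a real $K>0$. Let $\operatorname{clip}$ denote coordinatewise projection onto this interval. There is a map $f:\mathbb R^m\to[0,1]^m$ with the following properties.*

1. *$f_i(u)=0$ if $u_i\le y$, and $f_i(u)=1$ if $u_i\ge y+w$.*
2. *$\|f(u)-f(u')\|_1\le\frac2w\|\operatorname{clip}(u)-\operatorname{clip}(u')\|_1$.*
3. *Suppose $u$ is constant on $A\ne\emptyset$ and $|A\cup\{i:u_i>y\}|\le K$. If $e$ is supported on $A$, has sum zero, and satisfies $\|e\|_\infty<w|A|/(8K)$, then $f(u+e)=f(u)$.*

**Proof.** Let $\lambda_j=\frac w2(1-j/K)_+$. For $E\subseteq[m]$ and $v\in\mathbb R$, define
$$\Psi_{u,v}(E)=\sum_{i\in E}(u_i-v)-\sum_{j=1}^{|E|}\lambda_j .$$
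This set function is supermodular because $\lambda_j$ is nonincreasing. Suppose $u'\ge u$ coordinatewise, $E$ maximizes $\Psi_{u,v}$, and $E'$ maximizes $\Psi_{u',v}$. Then
$$\Psi_{u',v}(E\cup E')-\Psi_{u',v}(E')\ \ge\ \Psi_{u',v}(E)-\Psi_{u',v}(E\cap E')\ \ge\ \Psi_{u,v}(E)-\Psi_{u,v}(E\cap E')\ \ge\ 0 .$$
So $E\cup E'$ also maximizes $\Psi_{u',v}$. It follows that there is a largest maximizer $E_v(u)$, and that it increases with $u$ and decreases with $v$. Define
$$f_i(u)=\frac2w\int_y^{y+w/2}\mathbf 1\{i\in E_v(u)\}\,dv .$$

*Property 1.* Let $y<v<y+w/2$. If $u_i\le y$, removing $i$ from a set strictly increases $\Psi_{u,v}$. If $u_i\ge y+w$, adding $i$ strictly increases it. This proves the property.

The same memberships are forced for $u$ and for $\operatorname{clip}(u)$. On sets that respect them, the two objectives differ by a constant. Hence $f(u)=f(\operatorname{clip}(u))$.

*Property 2.* The function $\phi_u(v)=\max_E\Psi_{u,v}(E)$ is piecewise linear, with derivative $-|E_v(u)|$ away from its breakpoints. Therefore
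$$\sum_if_i(u)=\frac2w\big(\phi_u(y)-\phi_u(y+w/2)\big).$$
Raising one coordinate of $u$ by $\delta$ raises each $\phi_u(v)$ by an amount in $[0,\delta]$, and decreases no $f_i$. It thus changes $f$ by at most $2\delta/w$ in $\ell_1$. Now pass from $\operatorname{clip}(u)$ to $\operatorname{clip}(u')$ one coordinate at a time.

*Property 3.* Let $a$ be the value of $u$ on $A$. Let $y<v<y+w/2$, and let $E$ maximize $\Psi_{u+e,v}$. Every $i\in E\setminus A$ has $u_i>y$, so $|E\cup A|\le K$.

Put $p=|E\setminus A|$ and $j=|E\cap A|$, and suppose $0<j<|A|$. Comparing $E$ with $E\setminus A$ and with $E\cup A$ gives
$$a+\|e\|_\infty-v\ \ge\ \frac1j\sum_{l=p+1}^{p+j}\lambda_l,\qquad a-\|e\|_\infty-v\ \le\ \frac1{|A|-j}\sum_{l=p+j+1}^{p+|A|}\lambda_l .$$
On these indices, $\lambda_l$ is linear with slope $-w/(2K)$. The midpoints of the two index ranges differ by $|A|/2$. Subtracting gives $2\|e\|_\infty\ge w|A|/(4K)$, a contradiction.

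Every maximizer therefore contains $A$ or avoids $A$. The same holds with $e=0$. On such sets $\Psi_{u+e,v}=\Psi_{u,v}$, so the maximizers coincide. ∎

We now prove the lemma, assuming $V_0>0$. For $l\in\mathbb Z$, set
$$y_l=1.05^l,\qquad w_l=y_l/20,\qquad K_l=\min\{m,\ 4V_0/y_l^2\}.$$
Let $f^l$ be the map of Proposition 2 for the band $[y_l,y_{l+1}]$ and the parameter $K_l$. Define
$$\Gamma_{l,t}=y_l^2\,\|f^l(u^t)-f^l(u^{t+1})\|_1 .$$
Empty rounds contribute nothing. Fix a round with $A=A^t\ne\emptyset$. Let $a$ be the value of $u^{t+1}$ on $A$, and let $e=u^t-u^{t+1}$. Then $e$ is supported on $A$, has sum zero, and satisfies $\|e\|^2=D_t$.

*(a) Bounding the far bands.* Suppose $a\notin[y_l/2,2y_l]$. If $i\in A$ and $|e_i|\le y_l/2$, then $a$ and $a+e_i$ lie on the same side of the band and have the same clipped value. Property 2 gives
$$\Gamma_{l,t}\le2y_l^2\,\#\{i:|e_i|>y_l/2\}.$$
For each $i$, the geometric sum of $y_l^2$ over $y_l<2|e_i|$ is $O(e_i^2)$. The far bands thus contribute $O(D_t)$ in total.

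*(b) Bounding the near bands.* At most 30 indices $l$ satisfy $a\in[y_l/2,2y_l]$. For each of them, Property 2 and Cauchy–Schwarz give
$$\Gamma_{l,t}\le40y_l\|e\|_1\le40y_l\sqrt{|A|D_t}. \tag{9}$$

For a second bound, put $\omega=w_l|A|/(10K_l)$ and truncate the entries of $e$ to $[-\omega,\omega]$. This changes $e$ in $\ell_1$ by
$$\sum_i(|e_i|-\omega)_+\le\frac{D_t}{4\omega}.$$
The sum of the truncated entries has absolute value at most the same quantity. Restore the sum to zero by shrinking entries of the excess sign. The resulting vector $e'$ is supported on $A$, has sum zero, and satisfies $\|e'\|_\infty\le\omega$ and $\|e-e'\|_1\le D_t/(2\omega)$.

Every client in $A\cup\{i:u_i^{t+1}>y_l\}$ has $u_i^{t+1}\ge y_l/2$. Since $\|u^{t+1}\|^2\le V_0$, there are at most $K_l$ such clients. Property 3 gives $f^l(u^{t+1}+e')=f^l(u^{t+1})$. By Property 2,
$$\Gamma_{l,t}\le40y_l\|e-e'\|_1\le4000\,\frac{K_lD_t}{|A|}. \tag{10}$$
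Multiply (9) raised to the power $2/3$ by (10) raised to the power $1/3$. The size of $A$ cancels:
$$\Gamma_{l,t}\lesssim(K_ly_l^2)^{1/3}D_t^{2/3}\lesssim V_0^{1/3}D_t^{2/3}.$$
Since $D_t\le V_0$ and $|A|,K_l\le m$, steps (a) and (b) together show that
$$\sum_l\Gamma_{l,t}\lesssim\min\Big\{V_0^{1/3}D_t^{2/3},\ \frac m{|A^t|}D_t\Big\}. \tag{11}$$

*(c) Counting crossings.* Let $i\in\mathcal M$, and choose $t$ with $|u_i^t-u_i^0|=o_i$. Let $M=\max\{|u_i^0|,|u_i^t|\}$, so that $o_i/2\le M\le9o_i$.

Suppose one of these two values equals $+M$. The interval between them then contains $[8M/9,M]$. Because $1.05^2<9/8$, it contains a whole band with $y_l\ge8M/9$. By Property 1, $f_i^l$ takes both values $0$ and $1$ along the trajectory. Hence
$$o_i^2\le6y_l^2\le6y_l^2\sum_{r<N}|f_i^l(u^r)-f_i^l(u^{r+1})| .$$
These clients contribute at most $6\sum_{l,t}\Gamma_{l,t}$ to $\sum_{i\in\mathcal M}o_i^2$. The same argument for the trajectory $-u^t$ covers the other members of $\mathcal M$.

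Finally, sum (11) over $t$. Its first bound and Hölder's inequality $\sum_tD_t^{2/3}\le N^{1/3}D^{2/3}$ give (3). Its second bound gives (4). ∎

## 7 Conclusion

In the three classes studied here, FedPBC with exact gradients converges without independence across rounds, but correlation changes its rate polynomially. For large populations, a memory of $h$ rounds costs a factor $h\min\{h,1/c\}$ in mixing time. Pairwise meeting guarantees and added links both lead to the exponent $3/2$, which comes from averaging one set per round.

A factor $(\log m)^{3/2}$ remains between our mixing bounds for added links. Our optimization lower bounds concern FedPBC with a constant learning rate, under the time-averaged criterion of [1]. Varying learning rates, small populations, and the server-side moving average of [3] remain to be studied.

## Appendix A. Proofs

### Proof of Lemma 1

The matrix $\mathbb E[I-W_B]$ is invariant under permutations of the clients and annihilates $\mathbf 1$. It is therefore a multiple of $I-J$. Its trace is $\mathbb E(|B|-1)_+=cm-1+(1-c)^m$, which gives the formula for $\gamma$. The bounds on $\gamma$ follow from $0\le(1-c)^m\le1-c$ and $cm\ge2$.

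Next, note that
$$\|(I-W_B)u\|^2=\min_a\sum_{i\in B}(u_i-a)^2, \tag{12}$$
which is nondecreasing in $B$. Thin $A$ with independent coins to obtain a Bernoulli$(c)$ set $B\subseteq A$. The last claim follows from $V(W_Au)=V(u)-\|(I-W_A)u\|^2$. ∎

### Proof of Lemma 3

In each window of rounds, we center the starting vector and use the notation of Lemma 2. The members of an active set share a value after their round. So (12) gives, for any subset $B$ of an active set of the window,
$$\|(I-W_B)u^0\|^2\le\sum_{i\in B}o_i^2. \tag{13}$$

We also record a consequence of (3). If $V_0\le8\sum_io_i^2$, then $V_0\le V_0/8+8C_1(NV_0D^2)^{1/3}$. Thus, for an absolute constant $\kappa>0$,
$$V_0\le8\sum_io_i^2\quad\Longrightarrow\quad D\ge\kappa V_0/\sqrt N. \tag{14}$$

*(a) The class $\mathsf{Meet}(b)$.* Take $N=b$. Any two clients share a value at some time, so $|u_i^0-u_j^0|\le o_i+o_j$. Therefore
$$V_0=\frac1{2m}\sum_{i,j}(u_i^0-u_j^0)^2\le2\sum_io_i^2 .$$
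By (14), each window multiplies $V$ by at most $1-\kappa/\sqrt b$. Hence $O(\sqrt b)$ windows suffice. No condition on $m$ or $b$ was used.

*(b) The class $\mathsf{Extra}(c)$.* We use the matrix Chernoff bound [18, Theorem 1.1] in the following form. Let $X_t$ be independent symmetric operators on a space of dimension at most $m$, with $0\preceq X_t\preceq I$, and let $\mu=\lambda_{\min}(\sum_t\mathbb EX_t)$. Then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_tX_t\Big)\le\mu/2\Big)\le me^{-\mu/8}.$$

Take $N=\lceil200c^{-1}\log m\rceil$. Call a window *good* if both of the following hold:

- $\sum_t(I-W_{\mathcal B^t})\succeq\frac{Nc}4(I-J)$;
- every client belongs to at most $2Nc$ of the sets $\mathcal B^t$.

Apply Lemma 1, the matrix bound on $\mathbf 1^\perp$, and the scalar Chernoff bound. A window is bad with probability at most $me^{-Nc/16}+me^{-Nc/3}\le1/16$.

In a good window, summing (13) over the sets $\mathcal B^t$ gives $NcV_0/4\le2Nc\sum_io_i^2$. Thus (14) applies to every starting vector and every choice of extra links.

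Let $\tau$ consist of $\lceil6\sqrt N/\kappa\rceil$ windows. By Markov's inequality, at least half of them are good with probability at least $7/8$. In that event, $V$ is multiplied by at most $e^{-3}<1/8$. Set $\rho_t^2=1/8$ on this event and $\rho_t^2=1$ otherwise.

*(c) The class $\mathsf{Mem}(c,h)$, first bound.* Let $u$ be a function of the rounds before $t$, and use the window $t,\dots,t+h-1$. Its last active set is independent of $u$. Thin this set to a Bernoulli$(c)$ set $B$, which is also independent of $u$. Lemma 1, (13) and (2) give
$$\tfrac c2\,\mathbb EV_0\le\mathbb E\|(I-W_B)u^0\|^2\le h\,\mathbb ED .$$
Each window multiplies $\mathbb EV$ by at most $1-c/(2h)$, so $O(h^2/c)$ rounds suffice.

*(d) The class $\mathsf{Mem}(c,h)$, second bound.* Now start from $u'=\Phi_{t,t+h}u$ and use the window $t+h,\dots,t+2h-1$. As before, thin its last active set to obtain $B$ independent of $u'$.

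Let $\mathcal G$ be the event that every active set in this window has at least $cm/2$ members. It is independent of $u$, and the Chernoff bound gives $\mathbb P(\mathcal G^c)\le he^{-cm/8}\le c/8$. On $\mathcal G$, (13) and (4) give
$$\|(I-W_B)u^0\|^2\le\frac1{64}\sum_{i\in B}(u_i^0)^2+\frac{2C_1}cD .$$
Outside $\mathcal G$, the left side is at most $V(u')\le V(u)$. Taking expectations,
$$\frac c2\,\mathbb EV(u')\le\frac c{64}\,\mathbb EV(u')+\frac{2C_1}c\,\mathbb ED+\frac c8\,\mathbb EV(u).$$
Hence either $\mathbb EV(u')\le\frac12\mathbb EV(u)$, or $\mathbb ED\ge\frac{15c^2}{256C_1}\mathbb EV(u)$. In both cases, $2h$ rounds multiply $\mathbb EV$ by at most $1-\Omega(c^2)$. So $O(h/c^2)$ rounds also suffice. ∎

### Proof of Lemma 4

We use three observations.

- The i.i.d. Bernoulli$(c)$ pattern is $\lfloor1/(4c)\rfloor$-persistent, and this integer is at least 2. Indeed, take $g$ from the proof of Proposition 1 with $n=2$. Lemma 1 gives $\mathbb E\Phi_{r,t}g=(1-\gamma)^{t-r}g$, and $\gamma\le c$.
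- Suppose a pattern is $\theta$-persistent with $\theta\ge2$. Repeating each of its rounds $w$ times gives a $w(\theta-1)$-persistent pattern. This holds because $W_A^2=W_A$, and a window of that length overlaps at most $\theta$ original rounds.
- The Bernoulli relay pattern satisfies (1) whenever $c\le q\le1/(8n)$. Assumption 1 gives $n\le m$ and $qm\ge9\log(1/q)$. The Chernoff bound then gives $\mathbb P(|R^0|>2qm)\le e^{-qm/3}\le q^3\le q/n^2$.

*(a) The class $\mathsf{Mem}(c,h)$.* If $h\le3$ or $c>q_0$, then $\underline\tau=O(h/c)$. It suffices to repeat each round of the i.i.d. pattern $h$ times.

Otherwise, use the Bernoulli relay pattern with
$$q=c,\qquad n=\min\{\lfloor h/2\rfloor,\lfloor1/(8c)\rfloor\},$$
and repeat each round $w=\lfloor h/(2n)\rfloor$ times. Each link is active with probability $c$ or $1$. Each independent coin affects one client for at most $2nw\le h$ consecutive rounds. The pattern therefore lies in $\mathsf{Mem}(c,h)$. By Proposition 1, its persistence is $\Omega(wn^2/c)=\Omega(hn/c)=\Omega(\underline\tau)$.

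*(b) The class $\mathsf{Extra}(c)$.* If $c>q_0^2$, the i.i.d. pattern suffices. Otherwise, use the Bernoulli relay pattern with
$$n=\lfloor1/(4\sqrt c)\rfloor,\qquad q=2nc .$$
Then $c\le q\le\min\{q_0,1/(8n)\}$, and the persistence is $\Omega(n/c)=\Omega(c^{-3/2})$.

It remains to give the coupling. Each relay coin of client $i$ governs a stretch of at most $2n$ unscheduled rounds, and these stretches are disjoint. The probability that $i\in\mathcal B^t$ for some $t$ in a given stretch is at most $2nc=q$. Set the coin to 1 in that event, and use independent randomness to raise its probability to exactly $q$. The coins are then independent, and $\mathcal A^t\supseteq\mathcal B^t$ for all $t$.

All patterns used in (a) and (b) consist of independent two-state Markov chains with periodic transitions.

*(c) The class $\mathsf{Meet}(b)$.* Let $n=\lfloor\sqrt b/8\rfloor$ and $q=1/(8n)$, and choose $b_0$ so that $q\le q_0$. Since $m\ge b$, each group has at least $64n$ members.

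Cover $G_k$ by $16n$ subsets, each of size $\lceil|G_k|/(16n)\rceil\le q|G_k|$. Let $R_k$ cycle through these subsets, advancing at the first visit to $G_k$ in each period. Every $32n^2$ rounds, each client then begins a stretch of $2n$ consecutive active rounds, during which it meets every group. Because $32n^2+2n\le b$, this pattern belongs to $\mathsf{Meet}(b)$.

Consider the token from the proof of Proposition 1. The pair $(\ell(I_t),\chi_t)$ is a Markov chain whose initial law and transitions depend only on the sizes $|G_k|$ and $|R_k|$. By (5), the correlation $\langle g,\Phi_{r,t}g\rangle$ is therefore the same as if each $R_k$ were a fixed set of that size. Fixed sets correspond to point masses $\nu_k$, which satisfy (1). Proposition 1 gives persistence $\Omega(n^3)=\Omega(b^{3/2})$. ∎

### Proof of Theorem 1

The upper bounds follow from Lemma 3. For a $\theta$-persistent pattern and $0\le t-r\le\theta$, Cauchy–Schwarz gives
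$$\mathbb EV(\Phi_{r,t}g)\ge\frac{(\mathbb E\langle g,\Phi_{r,t}g\rangle)^2}{\|g\|^2}\ge\frac9{16}V(g).$$
Its mixing time thus exceeds $\theta$, and Lemma 4 gives the lower bounds.

For $\mathsf{Meet}(b)$ with $b<b_0$, the lower bound holds because every mixing time is at least 1. Part (a) of the proof of Lemma 3 gives the upper bound for all $m$ and $b$. ∎

### Proof of Theorem 2

*(a) Upper bound.* Take $s=1$, take $\tau$ from Lemma 3, and suppose $\eta L\tau\le1/8$. Let $X^t$ and $G^t$ be the matrices with rows $x_i^t$ and $\nabla F_i(x_i^t)$. Define
$$\Xi_t=\|(I-J)X^t\|_F/\sqrt m .$$
Assumption 2 gives $\|(I-J)G^t\|_F/\sqrt m\le\zeta+L\Xi_t$. Unrolling the iteration gives
$$X^t=\Phi_{r,t}X^r-\eta\sum_{l=r}^{t-1}\Phi_{l,t}G^l. \tag{15}$$

Let $M_j$ be the maximum of $\Xi_t$ over $j\tau\le t\le(j+1)\tau$. By (15), $M_j\le\Xi_{j\tau}+\eta\tau\zeta+M_j/8$, so
$$M_j\le\tfrac87(\Xi_{j\tau}+\eta\tau\zeta).$$
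Using (15) again,
$$\Xi_{(j+1)\tau}\le\frac{\|(I-J)\Phi_{j\tau,(j+1)\tau}X^{j\tau}\|_F}{\sqrt m}+\frac17\Xi_{j\tau}+\frac87\eta\tau\zeta .$$

In case 1 of Lemma 3, apply the lemma to each column to obtain
$$\|\Xi_{(j+1)\tau}\|_{L^2}\le\tfrac9{14}\|\Xi_{j\tau}\|_{L^2}+\tfrac87\eta\tau\zeta .$$
In case 2, we have $\Xi_{j\tau}\le\xi_j$, where $\xi_0=0$ and $\xi_{j+1}=(\rho_{j\tau}+\frac17)\xi_j+\frac87\eta\tau\zeta$. Since $\xi_j$ is independent of $\rho_{j\tau}$, the norms $\|\xi_j\|_{L^2}$ obey the same recursion.

In both cases $\|\Xi_{j\tau}\|_{L^2}\le4\eta\tau\zeta$. Hence $\|\Xi_t\|_{L^2}\le6\eta\tau\zeta$ for all $t$.

The mean iterate moves along the average local gradient, which is within $L\Xi_t$ of $\nabla F(\bar x^t)$. Smoothness and $\eta\le1/L$ give
$$F(\bar x^{t+1})\le F(\bar x^t)-\frac\eta2\|\nabla F(\bar x^t)\|^2+\frac\eta2L^2\Xi_t^2 .$$
Summing over $t$ yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar x^t)\|^2\le\frac{2\Delta}{\eta T}+36(\eta L\tau\zeta)^2 .$$
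Choose $\eta=(\Delta/(L^2\tau^2\zeta^2T))^{1/3}$. This satisfies $\eta L\tau\le1/8$ when $T\ge512\tau L\Delta/\zeta^2$, and gives the upper bound.

*(b) Setting up the lower bound.* Fix the pattern, the vector $g$ and the integer $\theta$ from Lemma 4. By the proof of Theorem 1, $\theta=O(\overline\tau)$. For large enough $C_2$, we therefore have
$$T\ge4\theta\max\{L\Delta/\zeta^2,\ \zeta/\sqrt{L\Delta}\}.$$
This maximum is at least 1. Define
$$\varepsilon=(L\Delta\zeta\theta/T)^{1/3},\qquad \mu=\frac{\varepsilon}{\zeta\theta}=\frac{L\Delta}{\varepsilon^2T}.$$
The bound on $T$ implies
$$T\ge4\theta,\qquad\mu\theta\le1,\qquad\mu T\ge2. \tag{16}$$
For each $\eta$ and $s$, we give a one-dimensional instance with error $\Omega(\varepsilon^2)$.

*(c) Small steps: $\eta sL\le\mu$.* Let every client have $F_i(x)=\lambda x^2/2$ with $\lambda=L/(2\mu T)\le L$. Choose $x^0>0$ with $F(x^0)=\Delta$. For $t\le T$,
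$$\bar x^t=(1-\eta\lambda)^{st}x^0\ge x^0/2 .$$
Hence $F'(\bar x^t)^2\ge\lambda\Delta/2=\varepsilon^2/4$.

*(d) Large steps: $\eta sL>\mu$.* Let $\lambda=\mu/(\eta s)<L$ and $\psi(z)=(2z+|z|)/3$. Set
$$F_i(x)=\lambda\int_0^x\psi(z)\,dz-\zeta g_ix,\qquad x^0=0 .$$
This instance satisfies Assumption 2. Note that $|z|/3\le|\psi(z)|\le|z|$.

Index the local steps consecutively by $j$. Let $z^j\in\mathbb R^m$ be the vector of local models before step $j$, multiplied by $\lambda/\zeta$, and let $\bar z^j$ be its mean. With $\delta=\mu/s$ and $\psi$ applied coordinatewise,
$$z^{j+1}=U_j\big(z^j+\delta(g-\psi(z^j))\big). \tag{17}$$
Here $U_j=W_{\mathcal A^t}$ at the last local step of round $t$, and $U_j=I$ otherwise.

We first show that the local models spread out. Let $a_j=\mathbb E\|z^j\|_1/m$ and $N=s\theta$. A product $U$ of at most $N$ consecutive matrices $U_j$ equals some $\Phi_{r,t}$ with $t-r\le\theta$. Persistence gives $\mathbb E\langle g,Ug\rangle\ge3m/128$. Also, $|\langle g,Uv\rangle|\le\|v\|_1$ for every $v$.

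Unroll (17) for $N$ steps and take the inner product with $g$. This gives
$$a_{j+N}+a_j+\delta\sum_{l=j}^{j+N-1}a_l\ge\frac3{128}\mu\theta .$$
Let $T'=\lfloor T/2\rfloor\ge2\theta$, and sum over $0\le j<sT'-N$. There are at least $sT'/2$ such indices, and each $a_l$ receives total weight at most $2+\mu\theta\le3$. Therefore
$$\sum_{l<sT'}a_l\ge\frac{sT'\mu\theta}{256}. \tag{18}$$

We next show that the spread displaces the mean. Let $v_j=-\mathbb E\bar z^j$. Averaging (17) over the clients gives $v_{j+1}=(1-2\delta/3)v_j+\delta a_j/3$, so
$$v_j=\frac\delta3\sum_{l<j}(1-2\delta/3)^{j-1-l}a_l .$$
All terms are nonnegative. Fix $l<sT'$, and consider the rounds $t=\lfloor l/s\rfloor+p$ with $1\le p\le\lfloor1/\mu\rfloor$. By (16), these rounds satisfy $t<T$. For each of them,
$$(1-2\delta/3)^{st-1-l}\ge1-2\mu p/3\ge1/3 .$$
The coefficient of $a_l$ in $\sum_{t<T}v_{st}$ is thus at least $\delta\lfloor1/\mu\rfloor/9\ge1/(18s)$. Together with (18), this gives
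$$\frac1T\sum_{t<T}v_{st}\gtrsim\mu\theta .$$

Finally, $|F'(\bar x^t)|=\zeta|\psi(\bar z^{st})|\ge\zeta|\bar z^{st}|/3$. By Jensen's inequality,
$$\frac1T\sum_{t<T}\mathbb E\,F'(\bar x^t)^2\gtrsim(\zeta\mu\theta)^2=\varepsilon^2 .$$
Since $\theta=\Omega(\underline\tau)$, the lower bound follows. ∎
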